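# Approximation Thresholds for the Ring-Star Problem and for the Traveling Purchaser Problem with Nearly Proportional Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bicriteria ring-star problem asks for a shortest ring in a metric space, subject to a budget on the total distance from the nodes to the ring. The constant-factor algorithm of Ravi and Salman exceeds this budget by a factor greater than two. For every fixed $0<\epsilon\le1$, we give a randomized polynomial-time algorithm that exceeds it by a factor of $1+\epsilon$, with a ring at most $\ln(1/\epsilon)+o(1)$ times the optimal length. The error term vanishes as $\epsilon\to0$, and every ratio below $\ln(1/\epsilon)$ is NP-hard to achieve.

More generally, we consider metric traveling purchaser problems whose prices are proportional to travel costs up to a factor $\kappa$. For fixed $\kappa$ and $\epsilon$, the corresponding threshold is $\ln(2\kappa/\epsilon)$, up to an error that vanishes as $\kappa/\epsilon\to\infty$. Our algorithms sample short walks from an LP solution and keep a uniformly random even subgraph of the sample.

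## 1 Introduction

**Problem.** In the metric traveling purchaser problem (TPP) there are $m$ markets with a metric $c$, a home market $r$, and $n$ products. Product $i$ has price $d_{ij}\ge0$ at market $j$. A solution is a tour through $r$ and some of the other markets, and each product is bought at its cheapest market on the tour. One may minimize the length plus the total price. In the bicriteria version, one minimizes the length subject to a budget $D$ on the total price.

Ravi and Salman [RS 99] treated two extremes. They obtained a polylogarithmic ratio when prices are unrelated to travel costs, and a constant ratio when the two are proportional. We measure the range between these extremes as follows.

**Definition 1.** *For $\kappa\ge1$, an instance is $\kappa$-proportional if it comes with weights $w_i>0$ such that, for all products $i$ and markets $j,j'$,*

$$w_i\,c_{jj'}\le d_{ij}+d_{ij'}, \tag{1}$$

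$$|d_{ij}-d_{ij'}|\le\kappa\,w_i\,c_{jj'}. \tag{2}$$

**Applications.** In the *ring-star* or *median tour* problem [CuS 94, RS 99], every node of a metric space is both a market and a product, and $d_{ij}=c_{ij}$. The tour is a backbone ring, and the total price is the cost of access to it. Here $\kappa=1$. This remains true if clients have different demands and only designated nodes may serve as hubs. If access lines and backbone lines have separate lengths on each edge of a network, and their ratio varies by at most a factor $\kappa$ over the edges, the instance is $\kappa$-proportional.

**Hardness.** Ravi and Salman state that an algorithm which respects the ring-star budget exactly cannot have a sublogarithmic ratio on length unless $P=NP$ [RS 99, Theorem 2]. Their constant ratio requires exceeding the budget by a factor greater than two [RS 99, Theorem 4]. This leaves open what happens between one and two.

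**Related Work.** With a budget violation of $1+\epsilon$, the general algorithm of [RS 99] gives a polylogarithmic ratio on length. Konjevod, Krumke and Marathe [KKM 00] studied the budgeted problem with a tree backbone, and Marathe, Ravi and Sundaram [MRS 96] studied a separate budget for each node. Eisenbrand, Grandoni, Rothvoß and Schäfer [EGRS 10] improved the constant for the sum objective by *core detouring*, which also loses a factor of two on access cost. Algorithms for group Steiner trees and submodular orienteering have recently improved substantially (see Belgi and Nutov [BN 26]), but applied directly they give ratios that grow with the instance. We know of no earlier constant ratio on length for any budget violation below two.

For metric facility location, which has no connectivity requirement, a factor $\beta$ on opening cost allows a factor $1+2e^{-\beta}$ on access cost when $\beta\ge1.68$ [BA 10]. This is optimal [GK 99, JMS 02].

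**Our Results.** The first three algorithms below are randomized. They run in polynomial time for fixed $\kappa$ and $\epsilon$, with an exponent polynomial in $\kappa$ and $1/\epsilon$.

| Problem | Ratio achieved | NP-hard below |
|---|---|---|
| Ring-star, violation $1+\epsilon$ | $\ln(1/\epsilon)+o(1)$ (Theorem 4) | $\ln(1/\epsilon)$ (Theorem 3) |
| $\kappa$-proportional TPP, violation $1+\epsilon$ | $\ln(2\kappa/\epsilon)+o(1)$ (Theorem 1) | $\ln(2\kappa/\epsilon)$ (Theorem 2) |
| $\kappa$-proportional TPP, sum objective | $\varphi_\kappa+o(1)$ (Corollary 1) | $\varphi_\kappa$ (Theorem 2) |

Here $\varphi_\kappa$ solves $\varphi=1+2\kappa e^{-\varphi}$, so it is $\ln\kappa-\ln\ln\kappa+O(1)$ for large $\kappa$. For $\epsilon\le\kappa$, the error terms are bounded by an absolute constant. They tend to zero, slowly, as $\kappa/\epsilon\to\infty$ in the first two rows and as $\kappa\to\infty$ in the third. For $\kappa=1$ the second row is the facility location trade-off. Thus requiring the hubs to form a ring costs asymptotically nothing in approximability.

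Using an algorithm of [BN 26], we also obtain the ratio $O(\log^2(2\kappa/\epsilon))$ in polynomial time with a fixed exponent (Theorem 5). In that setting the power of the logarithm is optimal unless NP has randomized quasi-polynomial algorithms (Theorem 6). With a separate budget for each product, and fixed $\kappa$ and $\epsilon\le1$, the threshold is asymptotically $\ln n$ (Theorem 7).

The main difficulty is parity. Sampled walks do not form a tour, and the usual matching repair adds a constant to the ratio. We instead sample twice as many walks as needed and keep a random even subgraph. After adding edges of negligible total length, this serves the products almost as well as independent sampling.

Several ingredients are borrowed. Lemma 1 is core detouring [EGRS 10]. Lemma 2 combines the marking rule for shallow-light trees [KRY 95] with cutting into bounded pieces [BD 97]. Section 2.3 adapts filtering [LV 92], clustering [CS 03] and the moats of [RS 99]. Shrinking a spanning tree by sampling LP components comes from [BGRS 13]. Uniform even subgraphs are classical [GJ 09], and taking a union of repairs over random subsets resembles the fault-tolerant construction of [DK 11].

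## 2 Bicriteria Purchasing with Nearly Proportional Costs

Assume that the budget $D$ is feasible, and let $T$ be the minimum length of a tour that meets it.

**Definition 2.** *An $(\alpha,\beta)$-approximation returns a tour of total price at most $\alpha D$ and length at most $\beta T$. A randomized algorithm must do so with probability at least $1/2$.*

A *walk* is a sequence of markets, called its *stops*. Any closed walk can be shortcut to a tour on the same markets. We write $c(Q)$ for the total length of a walk or of a collection of walks, and $c(U,U')$ for the minimum distance between two sets. The lowest price of product $i$ on $Q$ is $d_i(Q)$, and $d(Q)=\sum_i d_i(Q)$.

Fix an optimal tour, and let it buy product $i$ at market $o_i$. The case $T=0$ is trivial. If $D=0$, then by (1) each product has a unique market of price zero, and doubling a spanning tree gives a $(1,2)$-approximation. So assume $D,T>0$. By trying powers of two, we may assume that we know $\hat T$ with $T\le\hat T\le2T$.

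### 2.1 Terminals and Ears

We first choose a set $R$ of *terminals*. Let $0<\eta\le1$ and $\theta=\eta\hat T/(32D)$. Let $v_i$ be a cheapest market for product $i$. Select each product independently with probability $1-e^{-\theta w_i}$, and let $R$ consist of $r$ and the markets $v_i$ of the selected products.

**Lemma 1.** *With probability at least $1/2$, both of the following hold.*

*(a) Some closed walk of length at most $(1+\eta)T$ visits $R$ and every $o_i$.*

*(b) $\sum_i w_i\,c(o_i,R)\le144D/\eta$.*

*Proof.* By (1), $w_ic(o_i,v_i)\le2d_{io_i}$, so $\sum_iw_ic(o_i,v_i)\le2D$. Add to the optimal tour a round trip from $o_i$ to $v_i$ for each selected $i$. The expected added length is at most $4\theta D\le\eta T/4$.

For (b), order the products as the optimal tour buys them. Starting at any fixed position, the run of unselected products has weight greater than $z$ with probability at most $e^{-\theta z}$. Its expected weight is therefore at most $1/\theta$.

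Route product $i$ backward along the tour to $o_k$, where $k$ is the last selected product at or before $i$, and then to $v_k$. If there is no such $k$, route it back to $r$. A tour edge carries expected weight at most $1/\theta$. The link from $o_k$ to $v_k$ carries expected weight at most $w_k+\theta w_k/\theta=2w_k$. Hence the sum in (b) has expectation at most $T/\theta+4D\le36D/\eta$. Apply Markov's inequality to both quantities. ∎

An *ear* is a walk whose first and last stops are terminals. A single terminal is an ear of length zero. For connectivity and parity, we regard an ear as an edge, possibly a loop, between its ends. Cutting a closed walk from $r$ at all its visits to terminals gives the *ears of that walk*.

**Lemma 2.** *Let $R$ be any set containing $r$, let $W$ be a closed walk from $r$, and let $0<\delta,\eta\le1$. There is a closed walk $W'$ from $r$, whose ears have at most $s=\lceil2/(\delta\eta)\rceil+3$ stops, with the following properties.*

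*(a) $c(W')\le(1+\eta)c(W)$.*

*(b) Every stop $j$ of $W$ is within distance $\delta\,c(j,R)$ of a stop of $W'$.*

*(c) Each ear of $W'$ arises from an ear of $W$ and is no longer than it. Ears of $W$ that are single edges are unchanged.*

*Proof.* Follow $W$, and mark a stop $j$ if it is a terminal or if its distance from the last marked stop exceeds $\delta\,c(j,R)$. Delete the unmarked stops. This gives (b).

Let $q_0,q_1,\ldots$ be the marked stops. Since $\delta\,c(q_u,R)\le c(q_{u-1},q_u)$ for $u\ge1$, we have $\sum_uc(q_u,R)\le c(W)/\delta$. Some residue class of indices modulo $s-3$ contributes at most $\eta\,c(W)/2$ to this sum. At every nonterminal stop in that class, insert a round trip to a nearest terminal. This gives (a) and the bound on the number of stops.

A new ear is a shortcut portion of an old ear, joined at each end to a nearest terminal. Each join is no longer than the part of the old ear that it replaces, which gives (c). ∎

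If $W$ visits $o_i$, then (b) and (2) imply

$$d_i(W')\le d_{io_i}+\kappa\delta\,w_i\,c(o_i,R). \tag{3}$$

### 2.2 Formulation

Our algorithm has a parameter $\beta$, which is assumed to exceed a sufficiently large absolute constant. In its analysis, $o(1)$ denotes a quantity bounded by a function of $\beta$ alone that tends to zero. Set

$$\eta=e^{-2\beta},\qquad\delta=\frac{\eta^2}{144\kappa},\qquad\tau=\eta^4,$$

and let $s$ be as in Lemma 2.

We need all sampled ears to be short. Let $W$ be the walk of Lemma 1(a), and let $E_0$ be the set of its edges longer than $\tau\hat T/2$. Add their ends to $R$. Then follow $W$ and add a stop to $R$ whenever the length traveled since the last terminal reaches $\tau\hat T/2$. Now every ear of $W$ is an edge of $E_0$ or has length at most $\tau\hat T$, and both parts of Lemma 1 still hold. Only $O(1/\tau)$ edges and terminals were chosen, so the algorithm can try all possibilities.

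The LP has a variable $x_P$ for every ear $P$ with at most $s$ stops and length at most $\tau\hat T$. The variable $y_{iP}$ says that product $i$ is bought on $P$. Let $\mathcal S$ be the family of nonempty proper subsets of $R$ that no edge of $E_0$ leaves.

$$\begin{aligned}
\min\quad & c(x)=\sum_Pc(P)\,x_P\\
\text{s.t.}\quad & \sum_i\sum_Pd_i(P)\,y_{iP}\le(1+\eta)D && && (4)\\
& \sum_Py_{iP}=1 && \text{for all } i && (5)\\
& \sum_{P\text{ with exactly one end in }S}x_P\ge2 && \text{for all } S\in\mathcal S && (6)\\
& 0\le y_{iP}\le x_P\le2 && \text{for all } i,P && (7)
\end{aligned}$$

Constraints (6) are separated by a minimum cut computation after contracting $E_0$. Fix an optimal solution $(x,y)$ and put $L=c(x)+c(E_0)$.

**Lemma 3.** *If the event of Lemma 1 holds and the guesses are correct, the LP is feasible and $L\le(1+\eta)^2T$.*

*Proof.* Apply Lemma 2 to $W$. Take the ears of $W'$ other than the edges of $E_0$, keep at most two copies of each, and add all one-stop ears. The closed walk $W'$ visits every terminal, so (6) holds. Buy each product on its cheapest ear. By (3) and Lemma 1(b), the total price is at most $D+144\kappa\delta D/\eta=(1+\eta)D$. ∎

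We view the solution as the measure space $\Omega=\{(P,z):0<z\le x_P\}$, with Lebesgue measure $|\cdot|$ in the second coordinate. A *sample of rate $a$* is a Poisson process of intensity $a$ on $\Omega$. Each of its points is a copy of an ear. Define

$$A_i=\{(P,z)\in\Omega:z\le y_{iP}\},\qquad A_i(t)=\{(P,z)\in A_i:d_i(P)\le t\},\qquad\mu_i(t)=|A_i(t)|.$$

Then $|A_i|=1$. The LP price of product $i$ is $D_i=\int_0^\infty(1-\mu_i(t))\,dt$, and $\sum_iD_i\le(1+\eta)D$.

### 2.3 Filtering

Filtering gives each product a backup market. Put $\gamma=\beta^{-1/4}$. Let $\ell_i$ be the least $t$ with $\mu_i(t)\ge\gamma$, and let $h_i\ge\ell_i$ be the least $t$ with $\mu_i(t)\ge1-\gamma$. Note that $\ell_i\le D_i/(1-\gamma)$.

The *group* of product $i$ is $G_i=\{j:d_{ij}\le\ell_i\}$. By (1), its diameter is at most $a_i=2\ell_i/w_i$. Start with a *center* $0$ having $G_0=\{r\}$ and $a_0=0$. Scan the products in nondecreasing order of $a_i$, and make $i$ a center if $c(G_i,G_k)>\gamma a_i$ for all earlier centers $k$. Any two centers then satisfy

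$$c(G_k,G_{k'})>\gamma\max\{a_k,a_{k'}\}. \tag{8}$$

A tour that meets the group of every center visits, for each product $i$, a market within distance $(1+\gamma)a_i$ of $G_i$. By (2), it buys $i$ at a price of at most

$$B_i=\ell_i+2\kappa(1+\gamma)\ell_i. \tag{9}$$

**Lemma 4.** *There are charges $\pi_k\ge0$ on the centers $k\ne0$, with $\sum_k\pi_k\le16L/\gamma^2$, such that any closed walk through $r$ can be efficiently extended to meet the groups of all centers. The added length is at most the total charge of the centers whose groups it misses.*

*Proof.* Take a minimum spanning tree on the centers with edge costs $c(G_k,G_{k'})$, rooted at $0$. Let $g_k$ be the cost of the edge from $k$ to its parent. Process the centers from the root outward. If $G_k$ is missed, add a round trip to it from a visited market in its parent's group. By (8), this costs at most $\pi_k=2(1+1/\gamma)g_k$. It remains to show that $\sum_kg_k\le4L/\gamma$.

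Give weight $x_P$ to each edge along each ear $P$, and weight $1$ to each edge of $E_0$. The total weighted length is $L$. Let $U$ be a set of markets that contains some $G_k$, $k\neq0$, but not $r$. The edges leaving $U$ have weight at least $\gamma$. If $U$ contains a terminal, this follows from (6) or from an edge of $E_0$. Otherwise every ear that meets $G_k$ leaves $U$.

For $t>0$, join two centers when their groups are within distance $t$, and let $N(t)$ be the number of components. Then $\sum_kg_k=\int_0^\infty(N(t)-1)\,dt$. For each component, let $U$ consist of the markets within distance $t/2$ of its groups. These sets are disjoint, and $N(t)-1$ of them avoid $r$.

Let $f(j)$ be the distance from $j$ to the nearest group of a center. If one of these sets contains $j$ but not $j'$, then $f(j)\le t/2<f(j)+c_{jj'}$. So the number of sets that the edge $jj'$ leaves, integrated over $t$, is at most $2c_{jj'}$ for each of its two ends. Summing over the weighted edges gives $\gamma\sum_kg_k\le4L$. ∎

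### 2.4 Rounding by a Random Even Subgraph

For a collection $Y$ of ears, let $\mathrm{mst}(Y)$ be the minimum length of a set of edges between terminals that, together with $Y$ and $E_0$, connects $R$.

**Lemma 5.** *If $Y$ is a sample of rate $a$, then $\mathbb E[\mathrm{mst}(Y)]\le e^{-a}L$.*

*Proof.* Let $N_t(Y)$ be the number of components of the graph on $R$ formed by $Y$, $E_0$ and all pairs at distance at most $t$. Then $\mathrm{mst}(Y)=\int_0^\infty(N_t(Y)-1)\,dt$. When there are $N\ge2$ components, (6) shows that the ears joining different components have total $x$-value at least $N$. For $Y=\emptyset$ all such ears are longer than $t$, and integrating gives $\mathrm{mst}(\emptyset)\le c(x)$.

Now let the rate grow continuously from $0$ to $a$. The quantity $N_t(Y)-1$ drops by one at a rate at least equal to its current value. So its expectation shrinks by a factor of at least $e^{a}$. ∎

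An edge set is *even* if it gives every vertex even degree. The even subgraphs of a multigraph form a vector space over $GF(2)$, so a uniformly random one is easy to generate. Set

$$p=\beta^{-3/4},\qquad K=\lceil e^{1.8p\beta}\rceil,\qquad\beta'=(1-p)\beta.$$

The rounding has five steps.

1. Draw a sample $X$ of rate $2\beta$.
2. For $u=0,\ldots,K$, form $X_u$ by keeping each point of $X$ independently with probability $p$. Let $F_u$ be an edge set attaining $\mathrm{mst}(X_u)$.
3. Choose a uniformly random even subgraph $H$ of the multigraph $X+E_0+F_0+\cdots+F_K$ on $R$. Let $H_0=(H\cap X)\setminus X_0$.
4. Add to $H$ two copies of $E_0$ and two copies of an edge set attaining $\mathrm{mst}(H_0)$. The result is even and connects $R$. Take an Euler tour.
5. Extend this closed walk by Lemma 4, and shortcut it to a tour.

For $0\le u\le K$, let $H_u$ be the set of points of $H\cap X$ that lie in all of $X_0,\ldots,X_{u-1}$ but not in $X_u$.

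**Lemma 6.** *Each $H_u$ is a sample of rate $p^u\beta'$. Moreover, if $A\subseteq\Omega$ has measure $\mu\le1$, then*

$$\Pr[H\text{ has no point in }A]\le(1+e^{-0.2p\beta})\,e^{-\beta\mu}.$$

*Proof.* Condition on $X,X_0,\ldots,X_K$. Since $X_u+E_0+F_u$ connects $R$, every subset of $X\setminus X_u$ can be completed to an even subgraph using only these edges. Restriction to $X\setminus X_u$ is therefore a surjective linear map on even subgraphs. Hence $H$ contains the points of $X\setminus X_u$ independently with probability $1/2$. The first statement follows by thinning.

Let $Z$ and $Z_u$ count the points of $X$ and $X_u$ in $A$. Using the best index $u$, the conditional probability that $H$ misses $A$ is at most $2^{-Z+\min_uZ_u}$. Given only $Z$, the $Z_u$ are independent binomial variables with parameters $Z$ and $p$. Thus

$$\begin{aligned}
\mathbb E[2^{\min_uZ_u}\mid Z]&\le1+\mathbb E[2^{Z_0}\mid Z]\cdot\Pr[Z_1,\ldots,Z_K\ge1\mid Z]\\
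&\le1+(1+p)^Ze^{-K(1-p)^Z}\\
&\le1+K^{-2}\lambda^Z,
\end{aligned}$$

where $\lambda=(1+p)/(1-p)^2$ and the last step uses $e^{-z}\le z^{-2}$. For $p\le1/20$ we have $\lambda\le1+3.4p$. Since $Z$ is Poisson with mean $2\beta\mu$, the probability of a miss is at most

$$\mathbb E[2^{-Z}]+K^{-2}\,\mathbb E[(\lambda/2)^Z]=e^{-\beta\mu}\left(1+K^{-2}e^{(\lambda-1)\beta\mu}\right)\le e^{-\beta\mu}(1+e^{-0.2p\beta}).\qquad∎$$

**Lemma 7.** *The tour has length at most $\Phi+3c(E_0)+\Psi$, where*

*(a) $\Phi+3c(E_0)\le(\beta+o(1))T$ with probability at least $1-\eta/2$, and*

*(b) $\Psi\ge0$ is a nonincreasing function of $H_0$ with expectation $o(1)\,T$.*

*Proof.* Define

$$\Phi=\sum_{u=0}^Kc(H_u)+c(X_0\cap\cdots\cap X_K)+\sum_{u=0}^K\mathrm{mst}(X_u),$$

$$\Psi=2\,\mathrm{mst}(H_0)+\sum_{k\neq0:\ H_0\text{ misses }G_k}\pi_k.$$

Since $c(H)\le\Phi+c(E_0)$, the bound on the length follows from steps 4 and 5. The ears meeting $G_k$ have $x$-value at least $\gamma$. So Lemmas 4–6 give

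$$\mathbb E[\Psi]\le(2e^{-\beta'}+16\gamma^{-2}e^{-\beta'\gamma})L=o(1)\,T,$$

which proves (b). Likewise,

$$\mathbb E[\Phi]\le\beta\,c(x)+\left(2\beta p^{K+1}+(K+1)e^{-2p\beta}\right)L.$$

Hence $\mathbb E[\Phi]+3c(E_0)\le(\beta+o(1))T$ by Lemma 3.

For concentration we use the Poincaré inequality for Poisson processes [LP 17, Chapter 18]. It states that a square-integrable function $f$ of a sample $Y$ of rate $a$ satisfies

$$\mathrm{Var}\,f(Y)\le a\int_\Omega\mathbb E\left[(f(Y+\omega)-f(Y))^2\right]d\omega.$$

Each of the $2K+3$ terms of $\Phi$ is a function of a sample of rate at most $2\beta$, and changes by at most $c(P)$ when a copy of $P$ is added. Its variance is thus at most $2\beta\sum_Px_Pc(P)^2\le2\beta\tau\hat TL\le8\beta\tau T^2$. Standard deviations are subadditive, so Chebyshev's inequality gives

$$\Pr[\Phi>\mathbb E[\Phi]+\eta T]\le8\beta(2K+3)^2\tau/\eta^2\le\eta/2.\qquad∎$$

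Call an event *regular* if it is determined by $H_0$, is preserved when points are added to $H_0$, and has probability $1-o(1)$. By Lemma 7(b) and Markov's inequality, there is a regular event on which $\Psi=o(1)\,T$. The next lemma shows that we may condition on it.

We will use the inequality

$$\chi e^{-\beta\mu}\le1-\mu+\chi e^{-\beta}\qquad\text{for }\ 0\le\chi\le2,\quad\tfrac12\le\mu\le1. \tag{10}$$

It holds at both ends of the range of $\mu$, and hence throughout by convexity.

**Lemma 8.** *Let $\mathcal G$ be regular. Given $\mathcal G$, the probability that the tour pays more than $t$ for product $i$ is at most $1-\mu_i(t)$ if $t<h_i$. It is at most $1-\mu_i(t)+(1+o(1))e^{-\beta}$ if $t\ge h_i$, and it is zero if $t\ge B_i$.*

*Proof.* The last statement is (9). Put $\mu=\mu_i(t)$. If the price exceeds $t$, then $H$ misses $A_i(t)$, and so does $H_0$.

Suppose that $\mu\le1/2$. By Harris's inequality [LP 17, Chapter 20], a decreasing event and an increasing event of a Poisson process are negatively correlated. Applied to $H_0$, this bounds the conditional probability by $e^{-\beta'\mu}\le1-\mu$.

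If $\mu>1/2$, Lemma 6 bounds it by $(1+o(1))e^{-\beta\mu}$. For $t<h_i$ this is at most $2e^{-\beta/2}\le\gamma\le1-\mu$. For $t\ge h_i$, apply (10). ∎

**Theorem 1.** *For fixed $\kappa\ge1$ and $0<\epsilon\le\kappa$, the $\kappa$-proportional TPP has a randomized polynomial-time $(1+\epsilon,\ \ln(2\kappa/\epsilon)+o(1))$-approximation. The error term is bounded by an absolute constant and tends to zero as $\kappa/\epsilon\to\infty$. The exponent of the running time is polynomial in $\kappa$ and $1/\epsilon$.*

*Proof.* Assume the hypotheses of Lemma 3, and let $\mathcal G$ be a regular event on which $\Psi=o(1)\,T$. Integrating Lemma 8 over $t$, the conditional expected price of product $i$ is at most

$$D_i+(1+o(1))e^{-\beta}(B_i-\ell_i)\le\left(1+(1+o(1))\,2\kappa e^{-\beta}\right)D_i.$$

By Markov's inequality, the total price is at most $1+4\eta$ times its conditional expectation with conditional probability at least $2\eta$. Lemma 7(a) fails with conditional probability at most $\eta$. Since $\eta=e^{-2\beta}$, with probability at least $\eta/2$ the tour has both

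$$\text{price}\le\left(1+(1+o(1))\,2\kappa e^{-\beta}\right)D\qquad\text{and}\qquad\text{length}\le(\beta+o(1))T.$$

Choose $\beta=\ln(2\kappa/\epsilon)+o(1)$ so that the first bound is at most $(1+\epsilon)D$. When $\kappa/\epsilon$ is bounded, a sufficiently large constant $\beta$ will do. Repeat the whole algorithm $O(1/\eta)$ times, trying all guesses, and return the shortest tour of price at most $(1+\epsilon)D$. The exponent of the running time is $O(s+1/\tau)$. ∎

For the sum objective, take $\epsilon=\varphi_\kappa-1$, so that $\ln(2\kappa/\epsilon)=\varphi_\kappa$. Try as the budget zero and the powers of $1+1/\kappa$ in the range of possible total prices. One of these budgets is between the price of an optimal solution and $1+1/\kappa$ times it.

**Corollary 1.** *For fixed $\kappa$, the sum of travel and purchase costs in the $\kappa$-proportional TPP can be approximated in randomized polynomial time within $\varphi_\kappa+o(1)$, where the error term tends to zero as $\kappa\to\infty$.*

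### 2.5 Matching Lower Bounds

The lower bounds follow the method of Guha and Khuller [GK 99]. We state them for deterministic algorithms under $P\ne NP$. They hold for randomized algorithms under $NP\not\subseteq BPP$. We use the theorem of Dinur and Steurer [DS 14] that, for every $\xi>0$, set cover on $n$ elements is NP-hard to approximate within $(1-\xi)\ln n$.

**Lemma 9.** *Fix $\xi,t_0,k_0>0$. Unless $P=NP$, no polynomial-time algorithm does the following. Given $k\ge k_0$ and a set system that can be covered by $k$ sets, it returns $tk$ sets, for some $t\le t_0$, that leave at most a fraction $e^{-t}-\xi$ of the elements uncovered.*

*Proof.* Guess the optimal cover size $k$. If $k<k_0$, enumerate. Otherwise apply the algorithm repeatedly to the uncovered elements. Each round multiplies their number by at most $e^{-t-\xi}\le e^{-t(1+\xi/t_0)}$. In all we use at most $k(t_0+\ln n/(1+\xi/t_0))$ sets, contradicting [DS 14]. ∎

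**Theorem 2.** *Fix rational $\kappa\ge1$ and $\epsilon>0$. Unless $P=NP$, the $\kappa$-proportional TPP has no polynomial-time $(1+\epsilon,\beta)$-approximation for a constant $\beta<\ln(2\kappa/\epsilon)$, and its sum objective has no polynomial-time approximation with a constant ratio $\alpha<\varphi_\kappa$.*

*Proof.* Take a product for each element, a market for each set, and a home market. All distances are $2$. A product costs $w$ at the sets that contain it and $(1+2\kappa)w$ elsewhere. Conditions (1) and (2) hold with $w_i=w$. A cover of size $k$ gives a tour of length $2(k+1)$ and price $wn$. A tour through $tk$ sets that leave a fraction $u$ uncovered has length at least $2tk$ and price $wn(1+2\kappa u)$.

With budget $wn$, a $(1+\epsilon,\beta)$-approximation gives $t\le\beta(1+1/k)$ and $u\le\epsilon/(2\kappa)<e^{-\beta}$. For large $k$ this contradicts Lemma 9.

For the sum objective, write $\varphi=\varphi_\kappa$ and take $w$ sufficiently close to $2k/((\varphi-1)n)$. Up to an arbitrarily small error, an $\alpha$-approximation gives

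$$t+\frac{1+2\kappa u}{\varphi-1}\le\alpha\left(\frac{\varphi}{\varphi-1}+\frac1k\right).$$

In particular $t$ is bounded. With $e^{-t}$ in place of $u$, the left side has minimum $\varphi^2/(\varphi-1)$, attained at $t=\varphi$. Since $\alpha<\varphi$, we get $u\le e^{-t}-\xi$ for a constant $\xi>0$ and all large $k$. This again contradicts Lemma 9. ∎

## 3 Ring-Star Network Design

We now turn to the problem denoted $(A,T,\rho)$ in [RS 99]. Every node is both a product and a market, and $d_{ij}=c_{ij}$. The multiplier $\rho$ on ring edges does not affect bicriteria ratios, so we omit it. If no root is prescribed, we try every node.

Theorem 1 applies with $\kappa=1$ and $w_i=1$, and gives $\ln(2/\epsilon)+o(1)$. Here, however, the ring may visit the clients themselves. We show that this lowers the threshold by $\ln2$.

### 3.1 Hardness

**Theorem 3.** *For constants $\epsilon>0$ and $\beta<\ln(1/\epsilon)$, the ring-star problem has no polynomial-time $(1+\epsilon,\beta)$-approximation unless $P=NP$.*

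*Proof.* Take a set system with $m$ sets and $n$ elements that can be covered by $k\le m$ sets. Create a root, a node for each set, and $m^2$ copies of each element. The root and the set nodes are at pairwise distance $1$. A copy of an element is at distance $1$ from the sets containing it. All other distances are $2$.

With budget $D=m^2n+m$ we have $T\le k+1$. The returned ring has at most $\beta(k+1)$ nodes. If its set nodes leave a fraction $u$ uncovered, its access cost is at least $m^2n(1+u)-2\beta(k+1)$. Thus $u\le\epsilon+O(1/k)$. Since $\epsilon<e^{-\beta}$, this contradicts Lemma 9 for large $k$. ∎

### 3.2 Approximation

The backup in (9) is about three times as far away as the LP assignment. Visiting another client that the LP serves at nearly the same place would reduce the factor to two on average. We can afford to visit only a sparse sample of clients, which suffices for a node that shares ears with very many others. Any other node shares a substantial part of its ears with particular clients. When it is missed, those clients receive unusually few ears, and we can afford to visit them on that rare event.

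Put $\zeta=\gamma^{1/3}$, $\theta_1=\zeta\hat T/D$ and $\theta_2=\zeta^{-2}\hat T/D$. Independently of the rounding, choose sets $Y_1$ and $Y_2$ that contain each node independently with probabilities $1-e^{-\theta_1}$ and $1-e^{-\theta_2}$. We add one step to the algorithm.

6. Visit every node of $Y_1$, and every node $k\in Y_2$ for which $H_0$ has at most $(1-2\gamma)\beta'$ points in $A_k$.

By (9), visiting node $k$ costs at most $2B_k$. Note that $\sum_kB_k=O(D)$.

The *candidates* of node $i$ are the terminals, the nodes of $Y_1$, and the nodes $k\in Y_2$ with $|A_i\cap A_k|\ge4\gamma$. Let $C_i$ be the distance from $i$ to its nearest candidate, and put

$$\Delta_i=\max\{0,\ \min\{C_i,B_i\}-h_i\}.$$

**Lemma 10.** *Over the choice of $Y_1$ and $Y_2$, $\ \mathbb E[\sum_i\Delta_i]\le(1+o(1))D$.*

*Proof.* Let $b=\lceil\zeta D/\hat T\rceil$. For each $\omega=(P,z)\in\Omega$, attach each node $k$ with $\omega\in A_k$ to a nearest stop of $P$. List these nodes in the order of their stops along $P$. At the front of the list, put $b-1$ dummy entries located at the first terminal of $P$.

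Choose a random *partner* of $i$ as follows. Pick $\omega=(P,z)$ uniformly from $A_i$. Then pick uniformly one of the $b$ consecutive entries of its list that end with $i$. Let $e_i$ be the length along $P$ between the stops of $i$ and of the partner, plus the distance from the partner to its own stop. The partner is within distance $d_i(P)+e_i$ of $i$.

In one list, an edge of $P$ can lie between a node and its partner for at most $b-1$ nodes. An entry can be chosen by at most $b$ nodes, each with probability $1/b$. Integrating over $\Omega$ gives

$$\sum_i\mathbb E[e_i]\le(b-1)\,c(x)+\sum_kD_k\le(1+o(1))D.$$

Fix $i$, and draw a Poisson number of independent partners, with mean $\Lambda=1/(4\zeta)$. Different nodes $k$ are drawn as non-dummy entries independently, each with probability at most $1-\exp(-\Lambda|A_i\cap A_k|/b)$. The quantity $\Lambda|A_i\cap A_k|/b$ is always at most $\theta_2$. If $|A_i\cap A_k|<4\gamma$, it is at most $\zeta^2/b\le\theta_1$. Dummy entries lie at terminals. We can therefore couple the draws with $Y_1$ and $Y_2$ so that every partner drawn is a candidate of $i$.

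Except with probability $e^{-\Lambda}+\gamma$, a first partner exists and its ear satisfies $d_i(P)\le h_i$. In that case $\Delta_i\le e_i$. Hence $\mathbb E[\Delta_i]\le\mathbb E[e_i]+(e^{-\Lambda}+\gamma)B_i$, and summing over $i$ proves the lemma. ∎

**Lemma 11.** *Fix $Y_1$ and $Y_2$, and let $\mathcal G$ be regular. Given $\mathcal G$, the expected access cost of node $i$ is at most*

$$D_i+(1+o(1))e^{-\beta}\Delta_i+o(1)\,e^{-\beta}B_i.$$

*Proof.* Let $t\ge\max\{h_i,C_i\}$ and $\mu=\mu_i(t)\ge1-\gamma$. Fix a nearest candidate $k$ of $i$. If $k$ is a terminal or lies in $Y_1$, the access cost is at most $t$. Otherwise $k\in Y_2$ and $|A_k\setminus A_i(t)|\le1-3\gamma$.

In the latter case, the access cost exceeds $t$ only if $H_0$ has no point in $A_i(t)$ and more than $(1-2\gamma)\beta'$ points in $A_k\setminus A_i(t)$. These two events are independent. By the Chernoff bound for Poisson variables, both occur with probability at most

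$$e^{-\beta'\mu}\,e^{-\gamma^2\beta'/3}\le e^{-\beta\mu}\,e^{p\beta-\gamma^2\beta'/3}=o(1)\,e^{-\beta\mu},$$

because $p\beta=\beta^{1/4}$ and $\gamma^2\beta=\beta^{1/2}$. By (10), the conditional probability is at most $1-\mu+o(1)\,e^{-\beta}$.

Integrate over $0\le t<B_i$, using this bound where it applies and Lemma 8 elsewhere. The remaining values $t\ge h_i$ form an interval of length $\Delta_i$. ∎

**Theorem 4.** *For fixed $0<\epsilon\le1$, the ring-star problem has a randomized polynomial-time $(1+\epsilon,\ \ln(1/\epsilon)+o(1))$-approximation. The error term is bounded by an absolute constant and tends to zero as $\epsilon\to0$.*

*Proof.* The sums $\sum_{k\in Y_1}B_k$ and $\sum_{k\in Y_2}B_k$ have expectations $O(\zeta T)$ and $O(\zeta^{-2}T)$. With probability $1-o(1)$ they are at most $\sqrt\zeta\,T$ and $\beta T$, respectively. Given this event, $\sum_i\Delta_i$ still has expectation at most $(1+o(1))D$. It is at most $1+\zeta$ times that bound with conditional probability at least $\zeta/2$. Fix $Y_1$ and $Y_2$ with these three properties.

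The visits to $Y_1$ cost $o(1)\,T$. Add to $\Psi$ the sum of $2B_k$ over the nodes $k\in Y_2$ that satisfy the condition of step 6. This sum is nonincreasing in $H_0$. Since $|A_k|=1$, each such condition holds with probability at most $e^{-2\gamma^2\beta'}$. The sum thus has expectation $o(1)\,T$, and Lemma 7 remains valid for the extended algorithm.

Condition on a regular event on which the new $\Psi$ is $o(1)\,T$. By Lemma 11, the expected access cost is at most $(1+(1+o(1))e^{-\beta})D$. We finish as in Theorem 1, with $\beta=\ln(1/\epsilon)+o(1)$ and $O(1/(\eta\zeta))$ repetitions. ∎

## 4 Two Variants

### 4.1 Running Time with a Fixed Exponent

We can avoid enumerating ears by using a result from the preprint of Belgi and Nutov [BN 26, Theorem 3(i)]. Their algorithm takes two endpoints, a length bound, an integer $s$, and a value oracle for a monotone submodular function $f$ with $f(\emptyset)=0$. In polynomial time it returns a walk between the endpoints that respects the bound, if one exists. The walk has value at least $f(Y)/O(\log s)$ for every set $Y$ of at most $s$ vertices lying on such a walk. Only Theorem 5 depends on this result.

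**Theorem 5.** *With $\kappa\ge1$ and $0<\epsilon\le1$ part of the input, the $\kappa$-proportional TPP has a randomized polynomial-time $(1+\epsilon,\ O(\log^2(2\kappa/\epsilon)))$-approximation.*

*Proof.* Use Lemma 1 with $\eta=1$. A minimum spanning tree of $R$ has length at most $2T$, and $d(R)\le(1+144\kappa)D$ by (2). Apply Lemma 2 to the optimal tour with $\eta=1$ and $\delta=\epsilon/(288\kappa)$. This gives ears with $s=O(\kappa/\epsilon)$ stops, of total length at most $2T$ and price at most $(1+\epsilon/2)D$.

Start with $Q=R$. While $d(Q)>(1+\epsilon)D$, let $e=d(Q)-(1+\epsilon/2)D$ and

$$f(Y)=\min\{e,\ d(Q)-d(Q\cup Y)\}.$$

This function is monotone and submodular, and the ears together have value $e$. So one of them has value per unit length at least $e/(2T)$. Run the cited algorithm for all pairs of terminals, with powers of two as length bounds. We obtain a walk $P$ with $f(P)/c(P)\ge e/(\sigma T)$, where $\sigma=O(\log s)$. Add its stops to $Q$.

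This step multiplies $e$ by at most $\exp(-c(P)/(\sigma T))$, and $c(P)\le\sigma T$ because $f\le e$. There are at most $m$ steps, and their walks have total length at most $\sigma T(1+\ln(288\kappa/\epsilon))$. Double these walks and the spanning tree, and shortcut. ∎

Halperin and Krauthgamer [HK 03] proved that, for every fixed $\xi>0$, the rooted group Steiner problem on trees of input size $\nu$ has no efficient $\log^{2-\xi}\nu$-approximation unless NP has randomized quasi-polynomial algorithms. This shows that the square in Theorem 5 is needed. Under this stronger assumption it also raises the logarithmic bound of [RS 99, Theorem 2].

**Theorem 6.** *Fix $0<\xi<1$. Unless NP has randomized quasi-polynomial algorithms, the ring-star problem has no $(1+\epsilon,\ O(\log^{2-\xi}(2/\epsilon)))$-approximation running in time polynomial in the input size and $1/\epsilon$. Under the same assumption, it has no polynomial-time $(1,\ O(\log^{2-\xi}n))$-approximation.*

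*Proof.* Take a group Steiner instance on a tree with $N$ nodes and $g$ groups, and put $\nu=N+g$. Guess the optimum within a factor of two, delete longer edges, and round the rest up. At a constant-factor loss, the lengths become integers between $1$ and $N$.

For each group add $3N^3$ new nodes, each joined to all members of the group by edges of length $\nu^3$. Use the shortest-path metric, with $D=3N^3g\nu^3+N^3$ and $\epsilon=N^3/D$. A doubled group Steiner tree gives a ring within budget, so $T\le2N^2$.

For large $\nu$, the ring returned by either algorithm is shorter than $\nu^3$, so it visits no new node. If it missed a group, its access cost would be at least $3N^3g\nu^3+3N^3>(1+\epsilon)D$. Hence it yields a group Steiner tree of cost $O(\log^{2-\xi}\nu)$ times the optimum. ∎

### 4.2 A Separate Budget for Each Product

Remark 1 of [RS 99] considers individual budgets. Let each product $i$ have a budget $D_i$, and let $T$ be the length of a shortest tour that meets all of them.

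**Theorem 7.** *Fix $\kappa\ge1$ and $0<\epsilon,\eta\le1$. On $\kappa$-proportional instances, a deterministic polynomial-time algorithm finds a tour of length at most $((1+\eta)\ln n+O(1))T$ that buys every product $i$ for at most $(1+\epsilon)D_i$. Unless $P=NP$, the factor on length cannot be reduced to $(1-\eta)\ln n$.*

*Proof.* Let $G_i=\{j:d_{ij}\le D_i\}$ and $a_i=2D_i/w_i$. Choose centers as in Section 2.3 with $\gamma=1$, and let $R$ contain one market from the group of each center. The optimal tour visits all these groups. Shortcut it to one visit per group, and move each visit to the chosen market. By (8), this at most triples its length, so $R$ has a spanning tree of length at most $3T$. Also $c(o_i,R)\le3a_i$ for every $i$.

Apply Lemma 2 to the optimal tour with $\delta=\epsilon/(6\kappa)$. By (3), ears with at most $s$ stops and total length at most $(1+\eta)T$ offer every product $i$ for at most $(1+\epsilon)D_i$. The greedy set cover algorithm, run over all ears with at most $s$ stops, finds such a family of length at most $(1+\ln n)(1+\eta)T$. Adding each edge of the spanning tree once or twice makes the family connected and even, at a cost of at most $6T$.

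For the lower bound, use the instance of Theorem 2 with $D_i=w$. Since $\epsilon<2\kappa$, every acceptable tour visits a set cover, and [DS 14] applies. ∎
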